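# Identifying recursive max-linear models from tail dependence without known initial nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gissibl, Klüppelberg and Otto showed that a recursive max-linear model can be identified from its tail dependence matrix if all paths are max-weighted and all initial nodes are known. Both assumptions are relaxed here. The first can be replaced by the absence of redundant edges, with no condition on the weights. The second can then be dropped: for arbitrary edge weights and almost all noise weights, the matrix determines the model up to the reversal of certain pendant paths, and the equivalence class is found in polynomial time. For max-weighted models with arbitrary weights, equivalence is characterized by reversals of intervals, and a single initial node identifies the model on all its descendants. Finally, finding a compatible model is shown to be NP-hard if the weights are unrestricted and the initial nodes unknown, and also if the initial nodes are known but redundant edges are allowed.

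## 1 Introduction

Recursive max-linear models (RMLMs), due to Gissibl and Klüppelberg (2018), describe how extreme values spread along a directed acyclic graph (DAG). A standard summary of their extremal dependence is the tail dependence matrix (TDM) $\chi$. Since $\chi$ is symmetric, it is not obvious how much it says about causal directions.

Gissibl, Klüppelberg and Otto (2018), cited below as GKO, studied this question. They identified the standardized model from $\chi$ and a causal ordering and, in the max-weighted case, from $\chi$ and the set of initial nodes. When only $\chi$ is given, they search through all maximum cliques of an auxiliary graph, and they give necessary conditions for two models to share a TDM.

Later identifiability results rely on other information: the full distribution (Gissibl et al., 2021), scalings of maxima (Klüppelberg and Krali, 2021), or the asymmetric causal tail coefficient (Gnecco et al., 2021; Routh and Bai, 2026; Bücher and Krali, 2026). Engelke and Volgushev (2022) use $\chi$ to recover undirected extremal trees. Janßen et al. (2023) proved that recognizing TDMs of arbitrary random vectors is NP-complete, which does not settle the problem for recursive models. For identifying an RMLM from $\chi$ itself, the results of GKO are the strongest we know of.

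### 1.1 Setting and main results

#### The model and its tail dependence matrix

An RMLM on a DAG $\mathcal D$ with nodes $V=\{1,\dots,d\}$ is given by
$$X_i=\bigvee_{k\in \mathrm{pa}(i)}c_{ki}X_k\vee c_{ii}Z_i,\qquad i\in V. \tag{1}$$
The *edge weights* $c_{ki}$ and *noise weights* $c_{ii}$ are positive. The $Z_i$ are i.i.d. with support $(0,\infty)$ and regularly varying with index $\alpha>0$.

Let $\pi_{ji}$ be the largest product of the numbers $c_{kl}^\alpha$ along a path from $j$ to $i$, with $\pi_{ii}=1$, and $\pi_{ji}=0$ if there is no such path. A path attaining $\pi_{ji}$ is *max-weighted*. With $z_j=c_{jj}^\alpha$ and $S_i=\sum_j\pi_{ji}z_j$, the standardized coefficient matrix $B$ and the TDM are (GKO, Section 1.1)
$$b_{ji}=\frac{\pi_{ji}z_j}{S_i},\qquad \chi(i,j)=\sum_{k\in V}b_{ki}\wedge b_{kj}. \tag{2}$$
At most $B$ can be recovered from $\chi$, so we identify a model with $B$. Models with the same TDM are *$\chi$-equivalent*.

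#### Reduced models

A *recursive max-weighted model* (RMWM) is an RMLM in which every path is max-weighted. An edge $k\to i$ is *redundant* if there is another path from $k$ to $i$. We call an RMLM *reduced* if it has a representation (1) on a DAG without redundant edges, and we then always use that DAG. It is the Hasse diagram of the ancestor relation, and so it is determined by $B$.

Every RMWM is reduced, because deleting its redundant edges does not change $B$. The converse is false. On a DAG without redundant edges that has two distinct paths with the same endpoints, all weights give reduced models, while only a null set of them give RMWMs.

#### Results

1. A reduced model is identifiable from $\chi$ and its initial nodes, for all weights (Theorem 3.2).
2. For all edge weights and almost all noise weights, $\chi$ alone identifies a reduced model up to the reversal of certain pendant paths. In particular, the DAG is identified up to isomorphism. The equivalence class is found in $O(d^4)$ operations (Theorem 4.7).
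3. Two RMWMs are $\chi$-equivalent if and only if they differ by reversals of intervals, each of which preserves its own contribution to $\chi$. Consequently $\chi$ and one initial node identify the rows of $B$ for all descendants of that node, for all weights (Theorems 5.4 and 5.5).
4. Recognizing TDMs of RMWMs, or of reduced models, is NP-complete. For general RMLMs the problem with prescribed initial nodes is NP-complete (Theorem 6.1).

As in GKO, identifiability is meant within the class under discussion. Among all RMLMs the first statement fails (GKO, Example 4.4).

Section 2 collects basic facts. Sections 3 to 6 prove the four results in turn, and Section 7 concludes. Two proofs are deferred to the Appendix.

We write $j\preceq i$ if $j=i$ or there is a path from $j$ to $i$. Put $\mathrm{An}(i)=\{j:j\preceq i\}$, $\mathrm{an}(i)=\mathrm{An}(i)\setminus\{i\}$ and $\mathrm{De}(j)=\{i:j\preceq i\}$. The set of initial (parentless) nodes is $V_0$. A set is *ancestral* if it contains all ancestors of its members. We abbreviate $a_{ji}=b_{ji}/b_{jj}$ and $N(i)=\{j:\chi(i,j)>0\}$. Primes on $B$, $\mathcal D$ and their associated objects refer to a second model.

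## 2 Basic properties of the coefficient matrix

The following facts are contained in, or immediate from, Lemmas 2.5, 3.4 and A.1 of GKO.

**Lemma 2.1.** Let $B$ be an RMLM.

- (a) We have $b_{ji}>0$ iff $j\preceq i$, and the columns of $B$ sum to one. For $j\ne i$, $a_{ji}<1$ and $\chi(j,i)<1$.
- (b) Always $b_{ji}\ge b_{jk}a_{ki}$. For $j\preceq k\preceq i$, equality holds iff a max-weighted path from $j$ to $i$ passes through $k$.
- (c) If $s\in V_0$, then $\chi(s,i)=b_{si}$, and hence $\chi(i,j)\ge\chi(s,i)\wedge\chi(s,j)$.
- (d) In an RMWM, $\chi(j,i)=a_{ji}=\chi(j,k)\chi(k,i)$ for $j\preceq k\preceq i$.

By (a) and (2), $N(i)$ is the union of the sets $\mathrm{De}(s)$ over $s\in \mathrm{An}(i)\cap V_0$. In particular, $j\preceq i$ implies $N(j)\subseteq N(i)$. Moreover, if $A$ is ancestral, $i\notin A$ and $\mathrm{an}(i)\subseteq A$, then
$$b_{il}=\chi(i,l)-\sum_{j\in A}b_{ji}\wedge b_{jl},\qquad l\in V. \tag{3}$$
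This is the recursion behind Algorithm 4.3 of GKO.

**Lemma 2.2.** Let $B$ be a nonnegative matrix with column sums one, such that the relation $b_{ji}>0$ is a partial order $\preceq$.

- (a) $B$ is an RMLM iff $b_{ji}\ge b_{jk}a_{ki}$ for all $j\prec k\prec i$, and an RMWM iff equality always holds.
- (b) $B$ is a reduced model iff $b_{ji}=\max_{j\prec k\prec i}b_{jk}a_{ki}$ whenever such a $k$ exists.

*Proof.* Necessity follows from Lemma 2.1(b). For sufficiency take $\alpha=1$, $c_{ii}=b_{ii}$ and $c_{ki}=a_{ki}$. Use all pairs $k\prec i$ as edges in (a), and the covering pairs in (b). Induction on the number of nodes between $j$ and $i$ gives $\pi_{ji}=a_{ji}$. ∎

## 3 Identifiability of reduced models with known initial nodes

In an RMWM, $\chi(s,\cdot)$ decreases along every path starting at $s$. GKO (Proposition 4.5) use this to obtain a causal ordering by sorting. For reduced models this monotonicity fails, so we choose each node using the rows already computed.

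**Algorithm 3.1** [Recover $B$ from $\chi$ and $V_0$].
Set $A=V_0$ and $b_{si}=\chi(s,i)$ for $s\in V_0$, $i\in V$. While $A\neq V$:

1. For $i\notin A$ put $J(i)=\{j\in A:b_{ji}>0\}$ and $M(i)=\max_{j\in A}b_{ji}$.
2. Among the nodes with smallest $|J(i)|$, choose one with largest $M(i)$.
3. Compute its row by (3) and add it to $A$.

**Theorem 3.2.** Let $B$ be a reduced model with TDM $\chi$ and initial nodes $V_0$. Then Algorithm 3.1 returns $B$ in $O(d^3)$ operations, however ties are broken. Hence no other reduced model has the same $\chi$ and $V_0$.

*Proof.* Suppose that $A\supseteq V_0$ is ancestral and its rows are correct. Then $J(i)=\mathrm{An}(i)\cap A\ne\emptyset$ for $i\notin A$. By (3) it suffices to show that the chosen node $i$ satisfies $\mathrm{an}(i)\subseteq A$.

Every $k\in \mathrm{an}(i)\setminus A$ has $J(k)\subseteq J(i)$, so $J(k)=J(i)$ by minimality. Take $j\in A$ with $b_{ji}=M(i)$, and let $l\to i$ be the last edge of a max-weighted path from $j$ to $i$. If $l\notin A$, then $J(l)=J(i)$ and $M(i)=b_{jl}a_{li}<M(l)$, contrary to the choice of $i$. So $l\in J(i)$. Any $k\in \mathrm{an}(i)\setminus A$ would now satisfy $l\prec k\prec i$, making $l\to i$ redundant.

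Each pass through the loop costs $O(d^2)$ operations. ∎

**Example 3.3** [A reduced model that is not max-weighted].
On the diamond with edges $1\to2$, $1\to3$, $2\to4$, $3\to4$, let
$$B=\begin{pmatrix}1&0.8&0.1&0.64\\0&0.2&0&0.16\\0&0&0.9&0.09\\0&0&0&0.11\end{pmatrix}.$$
Sorting by $\chi(1,\cdot)$ gives $1,2,4,3$, which is not a causal ordering. Algorithm 3.1 selects $2$, then $3$, then $4$.

## 4 Identifiability of reduced models from the tail dependence matrix alone

We describe one operation that preserves $\chi$, and then show that generically there is no other.

### 4.1 Pendant paths and regular models

**Definition 4.1.** A *pendant path* of a reduced model is a path $s=l_0\to\dots\to l_n=t$ with $s\in V_0$ and $n\ge1$, such that no other edge meets $l_1,\dots,l_n$. It is *reversible* if $\chi(s,i)<\chi(s,t)$ for every node $i$ off the path.

To *reverse* it, turn its edges around and let all other edges out of $s$ start at $t$ instead. Each edge keeps its standardized weight $a$, and the diagonal of the new matrix is fixed by the column sums.

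At most one reversible path starts at each initial node, so reversible paths are disjoint. The map $l_\nu\mapsto l_{n-\nu}$, extended by the identity, is an isomorphism between the old and the new DAG.

**Lemma 4.2.** Reversing a reversible path gives a $\chi$-equivalent reduced model. It is max-weighted if the original model is.

*Proof.* Let $Q$ be the node set of the path. For $l,l'\in Q$ let $p(l,l')$ be the product of the weights between them. The new matrix has $b'_{tt}=1$ and $b'_{l_\nu l_\nu}=1-a_{l_\nu l_{\nu+1}}>0$ for $\nu<n$. For $i\notin Q$ it has $b'_{ti}=b_{si}$, and $b'_{li}=0$ for $l\in Q\setminus\{t\}$. The rows outside $Q$ are unchanged.

Hence $\chi$ is unchanged on pairs outside $Q$, and $\chi(l,l')=p(l,l')$ in both models. For $l\in Q$ and $i\notin Q$, the two values are $p(s,l)\wedge b_{si}$ and $p(t,l)\wedge b_{si}$. Both equal $b_{si}$, since $b_{si}<p(s,t)$. Finally, distinct paths with the same endpoints use no edge of the pendant path, so they keep their weights. ∎

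**Definition 4.3.** A model is *regular* if the following hold for every $s\in V_0$, with $x_i=\chi(s,i)$.

- (R1) If $k,u,u'\in \mathrm{De}(s)$ are distinct and $x_k<x_u$, then $\chi(k,u)\ne\chi(u,u')$.
- (R2) If $k,u\in \mathrm{De}(s)$ are distinct and $x_k=x_u\chi(u,k)$, then $u\prec k$ and $\chi(u,k)=a_{uk}$.

Taking $u=s$ in (R1) shows that the numbers $x_i$, $i\in \mathrm{De}(s)$, are distinct.

**Lemma 4.4.** Fix $\mathcal D$, $\alpha$ and the edge weights. The model is regular for all $z=(z_1,\dots,z_d)$ outside a finite union of algebraic hypersurfaces.

*Proof.* The linear forms $S_i$ in $z$ have distinct supports, so no two are proportional. For $k\neq u$, split the common ancestors $l$ of $k$ and $u$ according to whether $b_{lk}\le b_{lu}$ or not. Then (2) becomes
$$\chi(k,u)=\frac{P_k}{S_k}+\frac{P_u}{S_u},$$
where $P_k$ and $P_u$ are the corresponding partial sums of $S_k$ and $S_u$. By Lemma 2.1(a), $P_k$ does not contain $z_k$. So $S_k$ divides $P_k$ only if $P_k=0$. The same holds for $u$.

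There are finitely many splittings. The equalities $\chi(k,u)=\chi(u,u')$ and $x_k=x_u\chi(u,k)$ therefore give finitely many polynomial equations in $z$. We discard the solution sets of those that are not identities, and examine the identities.

For (R1), $x_k<x_u$ means that $P_k$ contains $z_s$, so $P_k\neq0$. The denominators of $\chi(u,u')$ are $S_u$ and $S_{u'}$. An identity would force $S_k$ to divide $P_kS_uS_{u'}$, which is impossible.

For (R2), put $\lambda=\pi_{sk}/\pi_{su}$. The identity reads $P_uS_k=(\lambda S_u-P_k)S_u$. Hence $P_u=0$ and $P_k=\lambda S_u$. The coefficient of $z_u$ gives $\pi_{uk}=\lambda>0$. Thus $u\prec k$ and $\chi(u,k)=\pi_{uk}S_u/S_k=a_{uk}$. ∎

Only the noise weights vary in this lemma, so it covers max-weighted edge weights too.

### 4.2 The equivalence class of a regular model

In the next result, the competing model need not be regular.

**Proposition 4.5.** Let $B$ and $B'$ be $\chi$-equivalent reduced models, with $B$ regular. If $s\in V_0$ and $t\in V_0'$ are distinct and $\chi(s,t)>0$, then $B$ has a reversible path from $s$ to $t$.

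*Proof.* Put $c=\chi(s,t)$, $x_i=\chi(s,i)$ and $y_i=\chi(t,i)$. By (2) and Lemma 2.1(c),
$$y_i=(x_i\wedge c)+\sum_{j\ne s}b_{jt}\wedge b_{ji},\qquad x_i=(y_i\wedge c)+\sum_{j\ne t}b'_{js}\wedge b'_{ji}. \tag{4}$$
Hence $x_i\wedge c=y_i\wedge c$. Let $R=\{i:x_i\ge c\}=\{i:y_i\ge c\}$. For $i\notin R$ we have $x_i=y_i$, and both sums in (4) vanish. It follows that
$$R\supseteq \mathrm{An}(t)\cup \mathrm{An}'(s),\qquad R\supseteq \mathrm{De}(j)\ \text{ for } j\in \mathrm{An}(t)\setminus\{s\}. \tag{5}$$

We construct distinct nodes $t=k_0,k_1,\dots$ of $R$ with the following properties, where $Q_r=\{k_0,\dots,k_r\}$ and $R_r=R\setminus Q_r$.

- (I1) $k_0\to\dots\to k_r$ is a path in $\mathcal D'$ and $\mathrm{An}'(k_r)=Q_r$. Each $i\in R_r$ is reached from $t$ by a max-weighted path of $B'$ that begins with this path.
- (I2) $k_r\to\dots\to k_0$ is a path in $\mathcal D$, and no other edge of $\mathcal D$ meets $k_0,\dots,k_{r-1}$.
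- (I3) $x_i>x_{k_r}$ for all $i\in R_r$.

These hold for $r=0$, because the positive $x_i$ are distinct. If $k_r=s$, then (I3) gives $R_r=\emptyset$, and (I2) gives the assertion. So suppose $k:=k_r\ne s$. Then $s\in R_r$ by (I2).

By (I1), $b'_{ji}=b'_{jk}a'_{ki}$ for $j\in Q_r$ and $i\in R_r$. So for $i,i'\in R_r$,
$$\chi(k,i)=a'_{ki},\qquad \chi(i,i')=\chi(k,i)\wedge\chi(k,i')\ \text{ if } \mathrm{An}'(i)\cap \mathrm{An}'(i')=Q_r. \tag{6}$$

*Step 1: the next node.* Let $W$ be the set of children of $k$ in $\mathcal D'$ that lie in $R$. The numbers $y_i$ decrease along max-weighted paths of $B'$ from $t$. So each path in (I1) continues from $k$ into $W$, and $W\ne\emptyset$.

Let $u\in W$. All nodes of $R_r$ are descendants of $k$ in $\mathcal D'$, and $k\to u$ is not redundant. Hence $\mathrm{An}'(u)\cap R=Q_r\cup\{u\}$. If $u\notin \mathrm{An}'(s)$, then (5) and (6) give $x_u\le\chi(k,s)=x_k$, contradicting (I3). So $u\in \mathrm{An}'(s)$, and (5) yields $\mathrm{An}'(u)=Q_r\cup\{u\}$.

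If $W$ contained distinct nodes $u,u'$, then (6) would give $\chi(u,u')=\chi(k,u)$, after exchanging their names if necessary. This contradicts (I3) and (R1). Thus $W=\{u\}$, and (I1) holds with $k_{r+1}=u$. The first part of (6), for $r$ and $r+1$, now gives
$$\chi(k,i)=\chi(k,u)\chi(u,i),\qquad i\in R_r. \tag{7}$$

*Step 2: its position in $\mathcal D$.* By (7) with $i=s$ and (R2), we have $u\prec k$ and $a:=a_{uk}=\chi(k,u)$. Lemma 2.1(b) gives
$$b_{jk}\wedge b_{ji}\ \ge\ (a\,b_{ju})\wedge b_{ji}\ \ge\ a\,(b_{ju}\wedge b_{ji}).$$
For $i\in R_r$, the two outer expressions have the same sum over $j$, by (7). So they agree for every $j$.

For $j=s$ this says $ax_u=x_k=a(x_u\wedge x_i)$. Hence $x_i\ge x_u$, strictly if $i\ne u$. This is (I3) for $r+1$.

For general $j$ it gives
$$\mathrm{An}(k)\cap \mathrm{An}(i)\subseteq \mathrm{An}(u),\qquad i\in R_r. \tag{8}$$
By (5) and (I2), $\mathrm{an}(k)\subseteq R_r$. So (8) gives $\mathrm{an}(k)=\mathrm{An}(u)$. As $\mathcal D$ has no redundant edge, $u$ is the only parent of $k$. A child of $k$ other than $k_{r-1}$ would lie in $R_r$, by (5) and (I2). Then (8) would give $k\preceq u$, which is false. This proves (I2) for $r+1$.

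Since $V$ is finite, the construction reaches $s$. ∎

To find the initial nodes, note that the inclusion-minimal sets among the $N(i)$ are the sets $\mathrm{De}(s)$, $s\in V_0$. So $\chi$ determines the family of sets $K_s=\{i:N(i)=\mathrm{De}(s)\}$. Each $K_s$ is ancestral and consists of the nodes whose only initial ancestor is $s$.

**Algorithm 4.6** [Recover a regular model from $\chi$].

1. In each of the sets $K=K_s$, accept the nodes $t$ such that
   - (i) Algorithm 3.1, applied to $\chi|_{K\times K}$ and $\{t\}$, returns a reduced model with TDM $\chi|_{K\times K}$;
   - (ii) $\chi(i,j)\ge\chi(t,i)\wedge\chi(t,j)$ for all $i,j\in V$;
   - (iii) the positive entries of $\chi(t,\cdot)$ are distinct.
2. Choose one accepted node from each set, and apply Algorithm 3.1 with these initial nodes.

**Theorem 4.7.** Let $B$ be a regular reduced model with TDM $\chi$ and $r$ reversible paths.

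- (a) There are exactly $2^r$ reduced models with TDM $\chi$. They arise from $B$ by reversing a subset of these paths. In particular, their DAGs are isomorphic.
- (b) In $K_s$, Algorithm 4.6 accepts precisely $s$ and, if it exists, the end of the reversible path from $s$. The possible outputs are the models in (a), and a run takes $O(d^4)$ operations.

By Lemma 4.4, this applies to every DAG without redundant edges, all edge weights, and Lebesgue-almost all noise weights.

*Proof.* (a) Lemma 4.2 gives $2^r$ models with different initial nodes. Let $B'$ be any reduced model with TDM $\chi$. Each $K_s$ contains exactly one initial node of $B'$, and there are no others, since these sets depend only on $\chi$. By Proposition 4.5, that node is $s$ or the end of the reversible path from $s$. So $B'$ has the same initial nodes as one of the $2^r$ models, and equals it by Theorem 3.2.

(b) The stated nodes are initial in a reduced model with TDM $\chi$, so they satisfy (i) and (ii). Property (iii) holds for $s$ by regularity, and for the end of the path by the values computed in Lemma 4.2.

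Conversely, let $t\ne s$ be accepted in $K_s$, and define $c,x_i,y_i$ as before. The submodel on $K_s$ is regular and reduced. By (i) and Proposition 4.5, $Q=\mathrm{An}(t)$ induces a path from $s$ to $t$.

Suppose some $i\notin Q$ has $x_i\ge c$. Let $k\to u$ be the edge by which a max-weighted path from $s$ to $i$ leaves $Q$. Then $a_{ku}=x_u/x_k\ge c/x_k=a_{kt}$. Since the edge is not redundant, $\mathrm{An}(u)\cap Q=\mathrm{An}(k)$. For $j\in \mathrm{An}(k)$ we have $b_{ju}=b_{jk}a_{ku}$ and $b_{jt}=b_{jk}a_{kt}$. Hence $y_u=a_{kt}=y_k$, contradicting (iii).

So $x_i<c$ for all $i\notin Q$. By (ii), $x_i\ge y_i\wedge c$, so $y_i\le x_i$ and the first sum in (4) vanishes. Thus no edge leads from $Q\setminus\{s\}$ out of $Q$, and the path is reversible.

By Lemma 2.2, testing one node costs $O(d^3)$ operations. ∎

**Corollary 4.8.** Fix a DAG without redundant edges and any edge weights. Then $B$ is identifiable from $\chi$ among reduced models for almost all noise weights iff the DAG has no pendant path.

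*Proof.* Without pendant paths, $r=0$. Suppose there is a pendant path from $s$ to $t$. If the noise weights of its nodes other than $s$ tend to zero, then $\chi(s,t)\to1$, while $\chi(s,i)$ is unchanged off the path. So the path is reversible on a nonempty open set, and Lemma 4.2 applies. ∎

For instance, on the diamond of Example 3.3 the symmetric matrix $\chi$ determines all edge directions for almost all noise weights.

## 5 $\chi$-equivalent recursive max-weighted models

We now drop regularity. Fix a symmetric matrix $\chi$ with ones on the diagonal and other entries in $[0,1)$. It is convenient to work with subsets of rows.

**Definition 5.1.** A *layer* on $K\subseteq V$ is a nonnegative matrix $L=(b_{ki})_{k\in K,\,i\in V}$ with the following properties, where $k\preceq i$ means $b_{ki}>0$.

- (L1) $b_{kk}>0$, and $b_{ki}=b_{kk}\chi(k,i)$ whenever $k\preceq i$.
- (L2) If $k\preceq l\preceq i$, then $k\preceq i$ and $\chi(k,i)=\chi(k,l)\chi(l,i)$.

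Its *contribution* is $C_L(i,j)=\sum_{k\in K}b_{ki}\wedge b_{kj}$ for $i,j\in V$. We write $L_Q$ for the rows indexed by $Q\subseteq K$.

The relation $\preceq$ is a partial order on $K$. By Lemma 2.1(d), any set of rows of an RMWM with TDM $\chi$ is a layer. Given two layers on $K$, we call $Q$ a *reversed interval* if
$$Q=\{k:s\preceq k\preceq t\}=\{k:t\preceq'k\preceq's\}$$
for some $s,t\in Q$, and the two orders are opposite on $Q$. Singletons are allowed.

The following lemma is proved in Appendix A.1.

**Lemma 5.2.** Let $L,L'$ be layers on a set $Q$ that is itself a reversed interval. Suppose that $C_L=C_{L'}$ on $Q\times V$, and that $C_L(k,k)$ is the same for all $k\in Q$. Then $C_L=C_{L'}$ on $V\times V$.

**Proposition 5.3.** Let $L,L'$ be layers on $K$ with $C_L=C_{L'}$ on $K\times V$. Then $K$ can be partitioned into reversed intervals $Q$ such that $C_{L_Q}=C_{L'_Q}$ on $V\times V$. In particular, $C_L=C_{L'}$ on $V\times V$.

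*Proof.* Write $\rho$ for the common contribution on $K\times V$. It is positive exactly on pairs with a common ancestor, in either layer. Choose a $\preceq$-minimal $s\in K$ and a $\preceq'$-minimal $t\in K$ with $t\preceq's$. Then $\rho(s,i)=b_{si}$ and $\rho(t,i)=b'_{ti}$. Evaluating at $(s,t)$ gives $s\preceq t$ and $b_{ss}=b'_{tt}=:\omega$.

Let $Q=\{k\in K:k\preceq t\}$ and $Q'=\{k\in K:k\preceq's\}$. If $k\in Q$, then $\rho(t,k)>0$, so $t\preceq'k$. This gives $\rho(s,k)>0$, so $s\preceq k$. Thus $s$ is the least element of $Q$. Likewise $t$ is the $\preceq'$-least element of $Q'$.

For $k\preceq l$, (L1) and (L2) give $\rho(k,l)=\rho(k,k)\chi(k,l)$. For $k\in Q$, compare the case $l=t$ with $\rho(t,k)=\omega\chi(t,k)$. This shows $\rho(k,k)=\omega$ on $Q$.

Now let $k\preceq l$ in $Q$, and assume $k\in Q'$. Every $j\in K$ with $j\preceq'k$ and $j\preceq'l$ satisfies $t\preceq'j$. Hence $b'_{jk}/b'_{jl}=\chi(t,k)/\chi(t,l)=\chi(k,l)$, and so
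$$\omega\chi(k,l)=\rho(k,l)=\chi(k,l)\sum_{j\preceq'k,\ j\preceq'l}b'_{jl}.$$
Since also $\sum_{j\preceq'l}b'_{jl}=\rho(l,l)=\omega$, every $j\preceq'l$ satisfies $j\preceq'k$. In particular, $l\preceq'k$.

Taking $k=s$ gives $Q\subseteq Q'$, and by symmetry $Q=Q'$. The same implication and its symmetric version then show that $Q$ is a reversed interval.

As $Q$ is ancestral in both layers, $C_{L_Q}=\rho=C_{L'_Q}$ on $Q\times V$. Lemma 5.2 extends this to $V\times V$. Delete the rows in $Q$ and use induction on $|K|$. Intervals of $K\setminus Q$ are intervals of $K$, because $Q$ is ancestral. ∎

GKO (Theorem 5.3) showed that paths between corresponding initial nodes of $\chi$-equivalent RMWMs are reversed. We obtain a necessary and sufficient condition that covers all nodes.

**Theorem 5.4.** Two RMWMs $B,B'$ are $\chi$-equivalent iff $V$ can be partitioned into reversed intervals $Q$ such that
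$$\sum_{k\in Q}b_{ki}\wedge b_{kj}=\sum_{k\in Q}b'_{ki}\wedge b'_{kj}\qquad\text{for all } i,j\in V.$$
If $Q=\{k\}$, then the $k$-th rows of $B$ and $B'$ agree.

*Proof.* Necessity is Proposition 5.3 with $K=V$. Sufficiency follows by summing over $Q$. For the last assertion take $j=k$. ∎

**Theorem 5.5.** Let $B$ be an RMWM with TDM $\chi$, and let $s\in V_0$. Every RMWM with TDM $\chi$ in which $s$ is initial has the same rows as $B$ on $\mathrm{De}(s)$. These rows can be computed from $\chi$ and $s$ in $O(d^4)$ operations.

*Proof.* Let $B'$ be such a model. In both models the descendant set of $s$ is $N(s)$. Suppose an interval from Theorem 5.4 has ends $k\prec l$ and meets $N(s)$. Then $s\preceq l$ and $s\preceq'k$, so both ends lie in $N(s)$. Now $s\preceq k\prec l$ gives $\chi(s,l)<\chi(s,k)$, while $s\preceq'l\prec'k$ gives the opposite. Hence all intervals meeting $N(s)$ are singletons, and the rows agree.

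For the computation, partition $V$ into classes $K_1,\dots,K_n$ of nodes with equal $N(i)$, listed by nondecreasing $|N(i)|$. Each union $K_1\cup\dots\cup K_r$ is ancestral. Therefore
$$\rho_r:=\chi-\sum_{p<r}C_{B_{K_p}}$$
agrees with $C_{B_{K_r}}$ on $K_r\times V$.

Suppose $\rho_r$ is known. For each $u\in V$, sort $K_r$ by decreasing $\chi(u,\cdot)$ and run (3) on $K_r$ in that order, with $\rho_r$ in place of $\chi$ and starting from $A=\emptyset$. Keep the result if it is a layer whose contribution equals $\rho_r$ on $K_r\times V$.

If $u$ is an initial ancestor of the nodes in $K_r$, the order is causal by Lemma 2.1(d), and the result is $B_{K_r}$. So some layer is kept. By Proposition 5.3, every kept layer has contribution $C_{B_{K_r}}$. We thus obtain $\rho_{r+1}$ without knowing any initial node.

Finally, $\mathrm{De}(s)$ is a union of classes, and on these the choice $u=s$ returns the true rows. The cost is $O(\sum_r d^2|K_r|^2)=O(d^4)$. ∎

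Applied to every $s\in V_0$, this theorem gives back the identifiability result of GKO for RMWMs.

## 6 The complexity of the identification problem

Unless P = NP, the polynomial running time in Theorem 4.7 cannot be extended to all weights, and that in Theorem 3.2 cannot be extended to finding a compatible model on an arbitrary DAG. All inputs below are rational.

**Theorem 6.1.**

- (a) Deciding whether a matrix is the TDM of an RMWM is NP-complete, and counting these models is #P-complete. Deciding whether a given RMWM is the only one with its TDM is coNP-complete. The same statements hold for reduced models.
- (b) Deciding whether a matrix is the TDM of an RMLM with prescribed initial nodes is NP-complete, even for a single initial node.

Part (b) is proved in Appendix A.2. Part (a) uses the following construction.

**Example 6.2** [Three $\chi$-equivalent RMWMs].
Let $q>1$ and $T=\{x\in\mathbb N_0^3:|x|\le2\}$, where $|x|=x_1+x_2+x_3$. Add two symbols to get $\Gamma=T\cup\{t,z\}$. The *inner nodes* form the set $K=\{x\in T:|x|=2\}\cup\{t\}$. The remaining nodes $e_1,e_2,e_3,0,z$ are the *ports*. Define a symmetric matrix $\kappa$ on $\Gamma$ by
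$$\kappa(x,y)=q^{|x\wedge y|-2},\qquad \kappa(x,t)=\kappa(x,z)=q^{x_3-4}\qquad(x,y\in T),$$
together with $\kappa(t,t)=1$ and $\kappa(t,z)=\kappa(z,z)=q^{-2}$.

Put $\gamma(0)=1$ and $\gamma(n)=q^n-q^{n-1}$ for $n\geq1$. For $c\in\{1,2,3\}$, $x\in T$ and $k\in K\setminus\{t\}$, let
$$D^c_x=\{l\in K\setminus\{t\}:l_j\le x_j\text{ for }j\ne c\},\qquad v^c_k=\prod_{j\ne c}\gamma(k_j).$$
Regarding $v^c$ as a measure, we have $v^c(D_x^c\cap D_y^c)=q^{|x\wedge y|-(x_c\wedge y_c)}$. We define three *states*.

- In state $c\in\{1,2\}$, set $D_x=D_x^c$, $h_x=q^{2-x_c}$ and $v_k=v_k^c$. Further set $D_z=D_{2e_3}$, $D_t=D_z\cup\{t\}$, $h_t=h_z=q^4$ and $v_t=q^4-q^2$.
- In state $3$, set $D_x=D^3_x\cup\{t\}$, $h_x=q^{4-x_3}$, $D_t=D_z=\{t\}$, $h_t=1$ and $h_z=q^2$. Further set $v_t=1$, $v_{2e_3}=q^2-1$, and $v_k=q^2v^3_k$ otherwise.

In each state, substitution gives $\kappa(i,j)=v(D_i\cap D_j)/(h_i\vee h_j)$. Hence the rows
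$$b_{ki}=\frac{v_k}{h_i}\,\mathbf 1\{k\in D_i\},\qquad k\in K,\ i\in\Gamma,$$
satisfy $\sum_k b_{ki}\wedge b_{kj}=\kappa(i,j)$. Also, $k\in D_i$ implies $D_k\subseteq D_i$ and $h_k\le h_i$. By Lemma 2.2, the three states restrict to RMWMs on $K$, with initial nodes $2e_1$, $2e_2$ and $t$. Their DAGs are not all isomorphic, so Theorem 4.7 does need regularity.

The ports record the state as follows.

- (P1) In state $c$, $D_{e_c}\subsetneq D_{e_j}$ and $h_{e_j}=qh_{e_c}$ for $j\ne c$.
- (P2) In states $1$ and $2$, $D_0\subsetneq D_z$ and $h_z=q^2h_0$. In state $3$, $D_z\subsetneq D_0$ and $h_0=q^2h_z$.

There is no other reduced model with TDM $\kappa|_{K\times K}$. Since $\kappa>0$, such a model has a single initial node $s$. Lemma 2.1(c) for the pair $(t,2e_1)$ forces $s=t$ or $s_3=0$. The pair $(2e_1,2e_2)$ excludes $s=e_1+e_2$. Now Theorem 3.2 applies.

*Proof of Theorem 6.1(a).* By Theorem 3.2 and Lemma 2.2, the initial nodes form a unique certificate for each model, which can be checked in polynomial time. This gives the upper bounds.

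*The problem we reduce from.* We use one-in-three satisfiability (Schaefer, 1978). An instance is a list of triples of literals, repetitions allowed, and a solution makes exactly one entry of each triple true.

A Boolean circuit with AND and NOT gates yields an instance with the same number of solutions. Indeed, for literals $\ell,\ell'$, the triples $(\neg\ell,g,g_1)$, $(\neg\ell',g,g_2)$ and $(\ell,g_2,g_3)$ have a unique solution in the new variables, and it has $g=\ell\wedge\ell'$. The triple $(\neg\ell,\ell,\neg\ell)$ forces $\ell$ to be true. By repeating triples, we may assume that each variable $\xi$ occurs $n_\xi\ge2$ times.

*The matrix.* Let $q=1+\sum_\xi n_\xi$. Take nodes $u_{C,1},u_{C,2},u_{C,3}$ for each triple $C$, and nodes $w_\xi,w_{\neg\xi}$ for each variable. If the $p$-th entry of $C$ is the literal $\ell$, take a new copy of $\Gamma$ and identify its ports by
$$(e_1,e_2,e_3,z,0)=(u_{C,p+1},\,u_{C,p+2},\,u_{C,p},\,w_\ell,\,w_{\neg\ell}),$$
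with indices modulo 3.

Let $\chi$ be the sum of the matrices $\kappa$ of all copies, extended by zero, plus a block diagonal matrix $\rho$ on the ports. The block of $C$ is $1-3/q$ times the matrix with diagonal entries $1$ and other entries $q^{-1}$. The block of $\xi$ is $1-n_\xi/q^2$ times the matrix with diagonal entries $1$ and other entries $q^{-2}$. Then $\chi$ has ones on the diagonal.

*From a solution to a model.* Call a port *leading* if it is $w_\ell$ for a true literal $\ell$, or $u_{C,p}$ for the true entry of $C$. Put each copy in the state $c$ for which $e_c$ is leading. Thus a copy is in state 3 iff its literal is true.

Give inner nodes the rows of their state. Give each leading port $i$ the row $\rho(i,\cdot)$. Every other port $j$ gets only the diagonal entry $\rho(j,j)-\rho(i,j)$, where $i$ is the leading port of its block. The port rows contribute $\rho$, so the total is $\chi$.

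By Example 6.2, including (P1) and (P2), we have $b_{ki}=b_{kl}a_{li}$ whenever $b_{kl}b_{li}>0$. Lemma 2.2 shows that this is an RMWM. Distinct solutions give distinct models.

*From a model to a solution.* Let $B$ be a reduced model with TDM $\chi$. For an inner node $k$, the set $N(k)$ is its copy of $\Gamma$, whereas every port lies in at least two copies. So the inner nodes of each copy form an ancestral set.

By Example 6.2, the submodel on this set is in one of the three states. By (3), its full rows are those of that state. Hence the port rows of $B$ contribute exactly $\rho$. Ports in different blocks are therefore incomparable. In each block, the first port in a causal ordering is an ancestor of the others. Call it leading.

By transitivity, in each copy the set $D_i$ of a leading port is contained in those of the other ports of its block. By (P1), exactly one of the three copies belonging to a triple is in state 3. By (P2), a copy with literal $\ell$ is in state 3 iff $w_\ell$ is leading. So the leading literals form a solution. The model built from this solution has the same initial nodes as $B$, and equals $B$ by Theorem 3.2.

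Thus solutions, RMWMs with TDM $\chi$, and reduced models with TDM $\chi$ are in bijection. Circuit satisfiability is NP-complete and its counting version is #P-complete (Cook, 1971; Valiant, 1979), which gives the first two claims.

For the third, replace a circuit $\Phi(\xi_1,\dots,\xi_n)$ by
$$(\xi_0\wedge\Phi)\vee(\neg\xi_0\wedge\neg\xi_1\wedge\dots\wedge\neg\xi_n).$$
The all-false input gives an explicit RMWM. It is the only model with its TDM, in either class, iff $\Phi$ is unsatisfiable. ∎

## 7 Conclusion

Identification from $\chi$ and the initial nodes needs only a DAG without redundant edges. For almost all noise weights, the initial nodes can themselves be read from $\chi$, up to the two ends of each reversible path. For exceptional weights the equivalence class can encode satisfiability, although in the max-weighted case one initial node still determines everything downstream of it.

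These results concern the exact matrix $\chi$. We have not studied how the algorithms behave when $\chi$ is estimated, nor whether Theorem 5.5 extends to all reduced models.

## References

Bücher, A., Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Cook, S. A. (1971). The complexity of theorem-proving procedures. *Proc. 3rd ACM STOC*, 151–158.

Engelke, S., Volgushev, S. (2022). Structure learning for extremal tree models. *J. R. Stat. Soc. B* 84. arXiv:2012.06179.

Gissibl, N., Klüppelberg, C. (2018). Max-linear models on directed acyclic graphs. *Bernoulli* 24. arXiv:1512.07522.

Gissibl, N., Klüppelberg, C., Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. *Scand. J. Stat.* 48. arXiv:1901.03556.

Gissibl, N., Klüppelberg, C., Otto, M. (2018). Tail dependence of recursive max-linear models with regularly varying noise variables. *Econometrics and Statistics* 6, 149–167. Results are numbered as in arXiv:1701.07351.

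Gnecco, N., Meinshausen, N., Peters, J., Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49, 1755–1778.

Janßen, A., Neblung, S., Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* 26. arXiv:2212.01044.

Klüppelberg, C., Krali, M. (2021). Estimating an extreme Bayesian network via scalings. *J. Multivariate Anal.* 181, 104672.

Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of Möbius functions. *Z. Wahrscheinlichkeitstheorie* 2, 340–368.

Routh, V., Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proc. 10th ACM STOC*, 216–226.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 410–421.

## A Appendix

### A.1 The contribution of a reversed interval

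*Proof of Lemma 5.2.* Let $s\preceq t$ be the ends of $Q$, let $\omega$ be the common value of $C_L(k,k)$, and put $c=\chi(s,t)$. Comparing the contributions at $(s,i)$ shows that $s\preceq i$ iff $t\preceq'i$. All other columns vanish in both layers, so we consider only such nodes $i$. Put
$$x_i=\chi(s,i),\quad y_i=\chi(t,i),\quad D_i=\{k\in Q:k\preceq i\},\quad E_i=\{k\in Q:k\preceq'i\}.$$
Define positive measures on $Q$ by $v_k=b_{kk}/(\omega x_k)$ and $v'_k=b'_{kk}/(\omega y_k)$. Then $v_s=v'_t=1$, and (L1), (L2) give
$$C_L(i,j)=\omega\,v(D_i\cap D_j)(x_i\wedge x_j),\qquad C_{L'}(i,j)=\omega\,v'(E_i\cap E_j)(y_i\wedge y_j).$$
Equality at $(s,i)$ and $(t,i)$ reads
$$x_i=v'(E_i)(y_i\wedge c),\qquad y_i=v(D_i)(x_i\wedge c).$$

If $x_i<c$ or $y_i<c$, these equations force $x_i=y_i$, $D_i=\{s\}$ and $E_i=\{t\}$. For such $i$ we have $x_i\wedge x_j=y_i\wedge y_j$ for all $j$, so the contributions agree at $(i,j)$.

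It remains to treat the nodes with $x_i,y_i\ge c$, which include all of $Q$. Put
$$m_i=y_i/c,\qquad \eta_i=1/x_i,\qquad F(i,j)=v(D_i\cap D_j),\qquad F'(i,j)=c\,v'(E_i\cap E_j).$$
Then $F(i,i)=m_i$ and $F'(i,i)=1/\eta_i$. For $k\in Q$ we have $x_ky_k=c$, so $m_k=\eta_k=:h_k$. We must prove
$$F(i,j)=(m_i\wedge m_j)(\eta_i\vee\eta_j)\,F'(i,j), \tag{9}$$
and we know it when $i$ or $j$ lies in $Q$.

*Step 1: order relations.* Let $k\in D_j$ and $l\in E_j$. Then $D_k\subseteq D_j$, $x_j\le x_k$, $E_l\subseteq E_j$ and $y_j\le y_l$. Hence
$$h_k\le m_j\wedge\eta_j,\qquad h_l\ge m_j\vee\eta_j. \tag{10}$$
Now (9) gives $F'(k,j)=1/\eta_j$ and $F(l,j)=m_j$. This means
$$E_j\subseteq E_k,\qquad D_j\subseteq D_l. \tag{11}$$

*Step 2: two identities.* By Möbius inversion on the ancestral sets $D_i$ and $E_j$ (Rota, 1964), there are integers $n_{ik},n'_{jl}$ with
$$\mathbf 1_{D_i}=\sum_{k\in D_i}n_{ik}\mathbf 1_{D_k},\qquad \mathbf 1_{E_j}=\sum_{l\in E_j}n'_{jl}\mathbf 1_{E_l}.$$
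In $L^2(v)$ define $\varphi_j=\sum_{l\in E_j}n'_{jl}\mathbf 1_{D_l}/h_l$. Since $F(k,l)=h_kh_lF'(k,l)$ on $Q\times Q$, we get
$$\langle\mathbf 1_{D_k},\varphi_j\rangle=h_kF'(k,j)\quad(k\in Q),\qquad \|\varphi_j\|^2=F'(j,j)=1/\eta_j.$$
Expanding $\mathbf 1_{D_i}$, respectively $\varphi_j$, and applying the known cases of (9) termwise gives:

- (A) If $h_k\le m_j\wedge\eta_j$ for all $k\in D_i$, then $F(i,j)=\eta_j\langle\mathbf 1_{D_i},\varphi_j\rangle$.
- (B) If $h_l\ge m_i\vee\eta_i$ for all $l\in E_j$, then $\langle\mathbf 1_{D_i},\varphi_j\rangle=m_iF'(i,j)$.

By (10), (A) applies with $j=i$. The Cauchy–Schwarz inequality then gives $m_i\le\eta_i\sqrt{m_i/\eta_i}$, so $m_i\le\eta_i$.

*Step 3: proof of (9).* If $m_i\le m_j$ and $\eta_i\le\eta_j$, then (A) and (B) both apply by (10), and they give (9). The same holds with $i$ and $j$ exchanged. In the remaining case we may assume
$$m_i<m_j\le\eta_j<\eta_i,$$
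and we must show $F(i,j)=m_i\eta_iF'(i,j)$.

For the lower bound, suppose first that some $k\in D_j$ has $h_k>m_i$. By (10) and (11),
$$F(i,j)\ge F(i,k)=m_i\eta_iF'(i,k)\ge m_i\eta_iF'(i,j).$$
If there is no such $k$, then (A) and (B) apply with $i$ and $j$ exchanged. They give $F(i,j)=m_j\eta_iF'(i,j)\ge m_i\eta_iF'(i,j)$.

For the upper bound, suppose first that some $l\in E_j$ has $h_l<\eta_i$. By (10) and (11),
$$F(i,j)\le F(i,l)=m_i\eta_iF'(i,l)\le m_i\eta_iF'(i,j).$$
If there is no such $l$, then (A) and (B) give $F(i,j)=m_i\eta_jF'(i,j)\le m_i\eta_iF'(i,j)$. ∎

### A.2 General models with a prescribed initial node

*Proof of Theorem 6.1(b).* A causal ordering is a certificate, by (3) and Lemma 2.2(a).

*The matrix.* Take a 3-SAT instance with $m\ge3$ variables and clauses $C_1,\dots,C_n$, each on three distinct variables. The nodes are $o,u,v_1,\dots,v_n$ and a group $(s_\xi,r_\xi,t_\xi)$ for each variable $\xi$. Define a symmetric function $\rho$ on pairs of distinct nodes, with all unlisted values zero.

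- Within a group, $\rho(s,r)=\rho(r,t)=5$ and $\rho(s,t)=1$.
- For $w\in\{u,v_1,\dots,v_n\}$, the vector $(\rho(s_\xi,w),\rho(r_\xi,w),\rho(t_\xi,w))$ is $(4,5,3)$ if $w=v_j$ and $\xi\in C_j$. It is $(3,5,4)$ if $w=v_j$ and $\neg\xi\in C_j$, and $(4,5,4)$ otherwise.
- Finally, $\rho(u,v_j)=7m-\frac72$, and $\rho(v_j,v_l)=7m\,2^j$ for $j<l$.

Put $\Lambda=7m\,2^n$ and $\varepsilon=1/(4d\Lambda^2)$. Let $\chi(i,i)=1$ and $\chi(i,j)=\varepsilon(1+\rho(i,j))$ for $i\ne j$. The prescribed initial node is $o$. Below, off-diagonal entries and contributions are given in units of $\varepsilon$.

*From a model to an assignment.* The row of $o$ is $\chi(o,\cdot)$, so the other rows contribute $\rho$ off the diagonal. Nodes of different groups therefore have no common ancestor but $o$. Each of $u,v_1,\dots,v_n$ shares an ancestor other than $o$ with every group node, so it cannot be an ancestor of one. Thus each group together with $o$ is ancestral.

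Within a group, $r$ cannot come first in a causal ordering, since that would force $\rho(s,t)\ge5$. It cannot come last either: by (3), the rows of $s$ and $t$ would then contribute $4+3>5$ at $(r,u)$. So the order is $s,r,t$ or $t,r,s$. Call the variable false in the first case and true in the second.

For the order $s,r,t$, (3) gives the following entries of these three rows in column $w$.

| $(\rho(s,w),\rho(r,w),\rho(t,w))$ | entries in column $w$ | contribution at $(u,w)$ |
|---|---|---|
| $(4,5,4)$ | $(4,1,2)$ | $7$ |
| $(4,5,3)$ | $(4,1,1)$ | $6$ |
| $(3,5,4)$ | $(3,2,1)$ | $5$ |

The other order is symmetric. So at $(u,v_j)$ a true literal of $C_j$ contributes 5, a false literal 6, and an absent variable 7. If $C_j$ has $\tau_j$ true literals, the total is $7m-3-\tau_j$. This cannot exceed $\rho(u,v_j)$, so $\tau_j\ge1$.

*From an assignment to a model.* Given a satisfying assignment, run (3) in the following order: first $o$, then the groups ordered as above, then $u,v_1,\dots,v_n$. The row of $u$ has entries $\tau_j-\frac12\in[\frac12,\frac52]$ at the $v_j$. By induction, the entry at $(v_j,v_l)$ for $j<l$ is at most $7m\,2^j$ and at least
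$$7m\,2^j-7m-\tfrac52-7m(2^j-2)>\tfrac12.$$

The support is thus a partial order: $o$ lies below everything, and each group is a chain below $u\prec v_1\prec\dots\prec v_n$. In absolute terms, the positive off-diagonal entries lie in $[\varepsilon/2,\varepsilon\Lambda]$, and the diagonal entries are at least $1/2$. Hence for $j\prec k\prec i$,
$$b_{ji}b_{kk}\ge\varepsilon/4\ge\varepsilon^2\Lambda^2\ge b_{jk}b_{ki}.$$
By Lemma 2.2(a), $B$ is an RMLM whose only initial node is $o$. Each diagonal entry is the largest in its row, so (3) shows that its TDM is $\chi$. ∎
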